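# The sharp local Weyl inequality and effective dimension on manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonasymptotic Weyl law of McRae, Romberg and Davenport exceeds the classical one by a factor of order $\sqrt m$ in dimension $m$. We determine how much of this excess is real. Under an upper curvature bound and an injectivity radius condition, the sum of the squares of all eigenfunctions up to level $\lambda$ is pointwise at most the squared peak of a single function: the ground state of the constant-curvature ball with lowest eigenvalue $\lambda$. This is sharp on closed manifolds. For nonpositive curvature the optimal excess is an explicit constant asymptotic to $2.562\ldots\,m^{1/3}$. The result also extends Chiti's inequality from one Dirichlet eigenfunction to all bandlimited functions. If the Ricci curvature is bounded below as well, the excess disappears, and we find the optimal dependence on $m$ of the frequency at which this happens.

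## 1 Introduction

Let $M$ be a closed Riemannian manifold of dimension $m\ge2$, with Laplace eigenvalues $\lambda_\ell$ and orthonormal eigenfunctions $u_\ell$. Regression with bandlimited functions on $M$ is governed by the spectral function
$$N_x(\lambda)=\sum_{\lambda_\ell\le\lambda}u_\ell(x)^2 .$$
Its integral is the dimension of the model, and its value at $x$ determines the asymptotic variance of the least squares prediction there. Weyl's law says that $N_x(\lambda)\sim c_m\lambda^{m/2}$, where $c_m=V_m/(2\pi)^m$ and $V_m$ is the volume of the unit ball.

McRae, Romberg and Davenport [1, Theorem 2] state a nonasymptotic version. For sectional curvature at most $\kappa$ and $0<\epsilon<2/3$, it reads
$$N_x(\lambda)\le(1+\epsilon)\,2\sqrt m\;c_m\lambda^{m/2}\qquad\text{for }\lambda\ge\frac{m(m-1)^2\kappa}{6\epsilon}.\tag{1}$$
A further hypothesis is needed, since a small flat torus has $N_x(\lambda)\ge1/\operatorname{vol}(M)$. We will bound the injectivity radius from below. Our question concerns the factor $2\sqrt m$, which passes into the effective dimension and the sample complexity bounds of [1]. *Is an excess over Weyl's constant unavoidable, and what is its exact size?*

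Consider first the ball of radius $\pi/\sqrt\lambda$ in $\mathbf R^3$. Its normalized Dirichlet ground state $\phi$ has eigenvalue $\lambda$, and $\phi(0)^2=\lambda^{3/2}/2\pi^2$. This one mode contributes three times what Weyl's law allots to all modes below $\lambda$. An upper curvature bound does not exclude this behavior, because very negative curvature can imitate a Dirichlet wall.

Our first result is that this example is the worst one, in every dimension (Theorems 1 and 2). For nonpositive curvature the sharp inequality is
$$N_x(\lambda)\le\gamma_m\,c_m\lambda^{m/2},\qquad \gamma_m=\frac{2m}{j^2J_\nu'(j)^2}\sim2.562\ldots\,m^{1/3},\tag{2}$$
where $\nu=m/2-1$ and $j$ is the first positive zero of the Bessel function $J_\nu$. It holds whenever $\operatorname{inj}(x)\ge j/\sqrt\lambda$.

Our second result is that adding the bound $\operatorname{Ric}\ge-(m-1)\kappa$ removes the excess. The ratio $N_x(\lambda)/(c_m\lambda^{m/2})$ is then close to $1$ as soon as $\lambda\gg m^3\kappa+m^2/\operatorname{inj}(x)^2$, with constants independent of $m$ (Theorem 3). Both powers of $m$ are optimal.

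The usual heat kernel argument writes $f(x)$ as an average of the backward heat flow of $f$ at time $m/(4\lambda)$. We replace this fixed time by a random one, at which heat conditioned to stay in the model ball is exactly in equilibrium.

Section 2 fixes notation, Section 3 discusses earlier work, and Section 4 states the results. The appendices contain the proofs.

## 2 Framework and notation

### 2.1 Bandlimited functions

We write $\Delta=\operatorname{div}\nabla$. Norms are $L_2$ norms, and $\|\cdot\|_B$ is the norm on a subset $B$. On a closed manifold we take $H=-\Delta$.

Theorem 1 allows a more general setting. Let $D$ be an open subset of a complete manifold $M$, carrying a Hermitian vector bundle with a smooth metric connection. Let $H=\nabla^*\nabla+V$ with $V\ge0$ smooth and with Dirichlet conditions (the Friedrichs extension). This includes magnetic Schrödinger operators on arbitrary Euclidean domains. For $x\in D$ put
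$$N_x(\lambda)=\sup\{|f(x)|^2:\ f\in\operatorname{ran}\mathbf 1_{[0,\lambda]}(H),\ \|f\|\le1\}.$$
On a closed manifold this agrees with the earlier definition.

### 2.2 Model balls

Let $\operatorname{sn}_\kappa$ solve $y''+\kappa y=0$ with $y(0)=0$, $y'(0)=1$. Call $\lambda$ *admissible* if $\lambda>\max\{0,-(m-1)^2\kappa/4\}$. There is then a unique radius $R_\kappa(\lambda)$ for which a ball in the simply connected space of curvature $\kappa$ has lowest Dirichlet eigenvalue $\lambda$. Its positive normalized ground state $\phi(r)$ is radial and decreasing. Define
$$\Phi_\kappa(\lambda)=\phi(0)^2 .$$

For $\kappa=0$, $\phi$ is a multiple of $r^{-\nu}J_\nu(\sqrt\lambda\,r)$. The identity $\int_0^jJ_\nu(r)^2r\,dr=j^2J_\nu'(j)^2/2$ gives
$$R_0(\lambda)=j/\sqrt\lambda,\qquad\Phi_0(\lambda)=\gamma_mc_m\lambda^{m/2}.$$
For $\kappa\ge0$, Sturm comparison gives $R_\kappa(\lambda)\le j/\sqrt\lambda$.

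We use the following standard facts [2, §10.21], [3]. Here $j_{\nu,i}$ and $a_i$ are the zeros of $J_\nu$ and of the Airy function, and $i$ is fixed as $m\to\infty$:
$$j_{\nu,i}=\nu+|a_i|(\nu/2)^{1/3}+o(1),\qquad|J_\nu'(j)|\sim\operatorname{Ai}'(a_1)(2/\nu)^{2/3},\qquad\sup_{y>0}|J_\nu(y)|\le Cm^{-1/3}.\tag{3}$$
Hence $\gamma_m\sim(2m)^{1/3}/\operatorname{Ai}'(a_1)^2$, as stated in (2).

## 3 Related work

### 3.1 Heat kernel bounds

The standard route to a universal bound, also taken in [1], is $N_x(\lambda)\le e^{\lambda t}e^{-tH}(x,x)$ followed by heat kernel comparison. With a Euclidean comparison kernel and the best $t$, the excess is
$$\Gamma(1+m/2)(2e/m)^{m/2}\sim\sqrt{\pi m}.$$
This is the best earlier constant we know for Cartan–Hadamard manifolds, and even for arbitrary Euclidean domains. The same factor appears in Frank's work on semigroup domination [4]. For $m=2,3$ it equals $2.718\ldots$ and $3.24\ldots$, while $\gamma_2=2.566\ldots$ and $\gamma_3=3$. The ratio of the two constants grows like $m^{1/6}$.

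### 3.2 Sharp inequalities for one eigenfunction

Chiti [5] proved $\|u\|_\infty^2\le\Phi_0(\lambda)\|u\|^2$ for a single Dirichlet eigenfunction on a Euclidean domain. Frank, Laptev and Molchanov [6] extended this to magnetic Schrödinger operators. These proofs symmetrize the inequality $-\Delta|u|\le\lambda|u|$, which fails for sums of eigenfunctions. They also need a sharp isoperimetric inequality, which on Cartan–Hadamard manifolds of arbitrary dimension has only recently been announced [7]. Our proof uses neither ingredient.

For rotationally symmetric problems, the bound at the pole is of Chebyshev–Markov–Stieltjes type. This suggested the general statement. The extremal majorants of Holt and Vaaler [8] are the corresponding tool when the metric is exactly flat near $x$.

### 3.3 Weyl remainders and sources of the method

The relative remainder $O(\lambda^{-1/2})$ on a fixed manifold is classical [9]. Quantitative Weyl laws with dimension-dependent constants appear in [10] for manifolds and in [11] for domains. The point of Theorem 3 is its dependence on the dimension.

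Our random time is a diffusion analogue of the strong quasi-stationary times of Diaconis and Miclo [12]. Transplanting radial functions from a model space goes back to Cheng [13] and Cheeger–Yau [14]. The proof of Theorem 3 also uses a Morawetz-type multiplier and a variant of Pleijel's contour argument [15].

## 4 Main theoretical results

### 4.1 Curvature bounded above

**Theorem 1.** *In the setting of Section 2.1, let $\kappa\in\mathbf R$, let $\lambda$ be admissible, and put $R=R_\kappa(\lambda)$. Suppose that $\operatorname{inj}_M(x)\ge R$ and that the sectional curvature is at most $\kappa$ on $B(x,R)$. Then*
$$N_x(\lambda)\le\Phi_\kappa(\lambda).$$
*A nonzero bandlimited $f$ with $|f(x)|^2=\Phi_\kappa(\lambda)\|f\|^2$ must satisfy $Hf=\lambda f$ and vanish almost everywhere outside $B(x,R)$.*

Nothing is assumed about the geometry outside $B(x,R)$, and this ball need not lie in $D$. In particular, (2) holds at every point and for every $\lambda>0$ on every Cartan–Hadamard manifold and every open subset of $\mathbf R^m$.

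Equality holds at the center of the model ball. The next result shows that excluding boundaries does not improve the bound.

**Theorem 2.** *Let $\lambda>m\kappa$ be admissible. The supremum of $N_x(\lambda)$, over points of closed $m$-manifolds with sectional curvature at most $\kappa$ and injectivity radius at least $R_\kappa(\lambda)$, equals $\Phi_\kappa(\lambda)$. If $\kappa\le0$, it is unchanged by imposing any larger lower bound on the injectivity radius.*

For positive curvature there is a convenient explicit form.

**Corollary 1.** *Let $m\ge3$ and $\kappa\ge0$. Suppose that $M$ has sectional curvature at most $\kappa$ and that $\operatorname{inj}(x)\ge j/\sqrt\lambda$. Then*
$$N_x(\lambda)\le\gamma_mc_m\Big(\lambda+\frac{m(m-1)}6\kappa\Big)^{m/2}.$$
*In particular, (1) holds with $\gamma_m$ in place of $2\sqrt m$. For $m=2$ and $\lambda\ge2\kappa$, the displayed bound holds with $\lambda+\kappa/2$ in the parentheses.*

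### 4.2 Curvature bounded on both sides

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $M$ be closed, $\kappa\ge0$ and $0<\iota\le\operatorname{inj}(x)$. Suppose that on $B(x,\iota)$ the sectional curvature is at most $\kappa$ and $\operatorname{Ric}\ge-(m-1)\kappa$. If*
$$\delta:=\sqrt{\frac{m^3\kappa+m^2\iota^{-2}}{\lambda}}\le\frac1C,\qquad\text{then}\qquad\Big|\frac{N_x(\lambda)}{c_m\lambda^{m/2}}-1\Big|\le C\delta.$$

Neither power of $m$ can be lowered. On the unit sphere, at $\lambda=k(k+m-1)$, the ratio $N_x(\lambda)/(c_m\lambda^{m/2})$ equals
$$\lambda^{-m/2}(k+m/2)\prod_{i=1}^{m-1}(k+i).$$
Since $(k+i)(k+m-i)\ge\lambda+i(m-i)$, its square is at least $1+(m^3-m)/(6\lambda)$.

For the second term, the Minkowski–Hlawka theorem gives a flat torus with injectivity radius $\iota$ and volume at most $V_m(2\iota)^m$. Its constant eigenfunction alone makes the ratio at least $\big(m/(2e\iota\sqrt\lambda)\big)^m$.

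### 4.3 Bandlimited regression

**Corollary 2.** *Let $M$ be closed, with sectional curvature at most $\kappa$ and injectivity radius at least $R_\kappa(\Omega^2)$. Put $p=\operatorname{vol}(M)\Phi_\kappa(\Omega^2)$. Observe $f^*\in\operatorname{span}\{u_\ell:\lambda_\ell\le\Omega^2\}$ at $n$ independent uniform points, with independent centered noise of variance $\sigma^2$. If $n\ge7p\log(p/\alpha)$, then with probability at least $1-\alpha$ over the points, the least squares estimate satisfies*
$$\sup_{x\in M}\mathbf E_{\rm noise}|\hat f(x)-f^*(x)|^2\le\frac{2\sigma^2p}{n}.$$
*Moreover, $n\,\mathbf E_{\rm noise}|\hat f(x)-f^*(x)|^2\to\sigma^2\operatorname{vol}(M)N_x(\Omega^2)$ almost surely.*

For $\Omega^2>m\kappa$, Theorem 2 shows that the ratio of this limit to $\sigma^2p$ can be arbitrarily close to $1$. So $p$ is the exact worst-case effective dimension for prediction at a point. We do not claim that it is sharp for the number of eigenvalues. We also leave open the sharp lower bound on $N_x(\lambda)$ under a Ricci lower bound alone.

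## Broader Impact

This work is theoretical. It quantifies how far the uncertainty of a prediction at an individual point can exceed what Weyl's law suggests.

## A Proof of the comparison theorem (Theorem 1)

Primes denote radial derivatives and dots denote time derivatives. Put $\Lambda=(m-1)\operatorname{sn}_\kappa'/\operatorname{sn}_\kappa$ and $\xi=\phi'/\phi\le0$. The eigenvalue equation becomes
$$\xi'+\xi^2+\Lambda\xi+\lambda=0.\tag{4}$$
Let $p_t(r)$ be the kernel of the Dirichlet semigroup $e^{t\Delta}$ on the model ball, with pole at the center. Define
$$k(t,r)=\frac{e^{\lambda t}p_t(r)}{\phi(0)\phi(r)},\qquad a(t)=k(t,R),\qquad w=k-a.$$
Since $p_t(R)=0$ and $\phi$ has a simple zero at $R$, the function $k$ is smooth on the closed ball for $t>0$. It satisfies $\int k\phi^2=1$ on the model ball, and
$$\dot k=k''+(\Lambda+2\xi)k'.\tag{5}$$

**Lemma 1.** *We have $k'\le0$, with $k'=0$ at $r=0$ and $r=R$. The function $a$ is nondecreasing, $a(0+)=0$, and $k\to1$ uniformly as $t\to\infty$.*

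*Proof.* The coefficient $\Lambda+2\xi$ blows up at both endpoints, so (5) forces $k'$ to vanish there.

Consider first $\tilde k=e^{\lambda t}\phi^{-1}e^{t\Delta}(k_0\phi)$, where $k_0$ is smooth, radial, nonincreasing and compactly supported in the ball. It is smooth up to $t=0$ and solves (5). Its derivative $y=\tilde k'$ vanishes at both endpoints, is initially nonpositive, and solves
$$\dot y=y''+(\Lambda+2\xi)y'+(\Lambda+2\xi)'y.$$
The last coefficient tends to $-\infty$ at both endpoints, so it is less than some constant $C_0$. Then $e^{-C_0t}y$ cannot have a positive maximum on a bounded time interval, and $y\le0$. Letting $k_0\phi^2$ tend to the unit mass at the center gives $k'\le0$.

It follows that $k''(t,R)\ge0$, and (5) at $r=R$ gives $\dot a=3k''(t,R)\ge0$. Also $0\le a(t)\le k(t,R/2)\to0$ as $t\to0$. The limit as $t\to\infty$ follows from the eigenfunction expansion of $p_t$. ∎

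Thus $a$ is the distribution function of a random time $T>0$. The weight $w$ is nonnegative and vanishes to second order at $R$. Consequently
$$\zeta=-w'-2\xi w$$
is smooth and nonnegative on $[0,R]$ and vanishes at both endpoints.

Transplant these functions to $B=B(x,R)\subset M$ using $r=d(x,\cdot)$, and extend $w$ by zero. For $f\in\operatorname{ran}\mathbf 1_{[0,\lambda]}(H)$, let $G_t=e^{t(H-\lambda)}f$, extended by zero outside $D$. Then $\|G_t\|\le\|f\|$. Set
$$\mathcal E(t)=\int_Bw|G_t|^2,\qquad\mathcal D(t)=\int_Bw\,|\nabla G_t-\xi\,dr\otimes G_t|^2 .$$

**Lemma 2.** *Suppose that $R\le\operatorname{inj}(x)$ and that $b=\Delta r-\Lambda$ is bounded on $B$. Then $\mathcal E(0+)=|f(x)|^2/\phi(0)^2$, $\mathcal E(\infty)=0$, and*
$$\dot{\mathcal E}\ge2\mathcal D-\dot a\,\|G_t\|_B^2+\int_Bb\,\zeta\,|G_t|^2.\tag{6}$$

*Proof.* The weight $w$ is bounded and Lipschitz, so $wG$ lies in the form domain of $H$. The Dirichlet condition gives $|G|^2\in W^{1,1}(M)$. Since $\dot G=(H-\lambda)G$ and $V\ge0$,
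$$\dot{\mathcal E}\ge\int_B(\dot w-2\lambda w)|G|^2+2w|\nabla G|^2+w'\,\partial_r|G|^2 .$$
Substitute
$$|\nabla G|^2=|\nabla G-\xi\,dr\otimes G|^2+\xi\,\partial_r|G|^2-\xi^2|G|^2.$$
All resulting terms are integrable, because $w\xi^2$ is bounded. The coefficient of $\partial_r|G|^2$ becomes $-\zeta$. Integrating by parts in polar coordinates gives
$$\dot{\mathcal E}\ge2\mathcal D+\int_B\big(\dot w-2(\lambda+\xi^2)w+\zeta'+\Lambda\zeta+b\zeta\big)|G|^2 .$$
By (4) and (5), $\zeta'+\Lambda\zeta=-\dot k+2(\lambda+\xi^2)w$. Since $\dot w-\dot k=-\dot a$, this proves (6).

As $t\to0$, monotonicity in $r$ shows that $k\to0$ uniformly away from $x$. Together with $\int k\phi^2=1$, this shows that $w\,d\mathrm{vol}$ concentrates at $x$ with mass $\phi(0)^{-2}$. Elliptic regularity makes $G$ jointly continuous near $(0,x)$, which gives $\mathcal E(0+)$. Finally, $w\to0$ uniformly as $t\to\infty$, so $\mathcal E(\infty)=0$. ∎

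*Proof of Theorem 1.* Hessian comparison gives $b\ge0$. The function $b$ is also bounded above, since curvature is bounded on the compact set $\bar B$. Integrating (6) over $(0,\infty)$ yields
$$\frac{|f(x)|^2}{\Phi_\kappa(\lambda)}\le\mathbf E\,\big\|e^{T(H-\lambda)}f\big\|_B^2\le\|f\|^2 .$$
Equality forces $\|G_t\|_B=\|f\|$ for some $t>0$. By the spectral theorem $Hf=\lambda f$, and then $\|f\|_B=\|f\|$. ∎

## B Proof of sharpness on closed manifolds (Theorem 2)

The upper bound is Theorem 1. For the lower bound, fix $R_1>R_\kappa(\lambda)$. If $\kappa>0$, take also $R_1<\pi/(2\sqrt\kappa)$. This is possible because the hemisphere has lowest eigenvalue $m\kappa<\lambda$. Let $\phi_1$ and $\bar\lambda<\lambda$ be the ground state and eigenvalue of the model ball $B_1$ of radius $R_1$.

**A complete example.** Put $\omega_1=\operatorname{sn}_\kappa(R_1)$. For large $K$, choose a smooth nondecreasing $q$ equal to $-\kappa$ on $[0,\omega_1]$ and to $K^2$ on $[\omega_1+1/K,\infty)$. Solve
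$$\omega'=\sqrt{1+q(\omega)\omega^2},\qquad\omega(0)=0.$$
The radicand is bounded away from zero, uniformly for large $K$. Let $X_K$ be $\mathbf R^m$ with the metric $dr^2+\omega(r)^2d\theta^2$.

Its tangential and radial sectional curvatures are $-q$ and $-q-\frac\omega2\frac{dq}{d\omega}$, both at most $\kappa$. It contains $B_1$. Beyond a radius $R_2=R_1+O(1/K)$, it is isometric to the exterior of a ball in the space of curvature $-K^2$.

If $\kappa\le0$, then $X_K$ has infinite injectivity radius. Suppose $\kappa>0$. The function $\int_0^r\omega$ has Hessian equal to $\omega'>0$ times the metric, so there are no closed geodesics. The injectivity radius tends to infinity at infinity, so Klingenberg's lemma bounds it below by $\pi/\sqrt\kappa$.

**Its ground state.** The essential spectrum of $X_K$ starts at $(m-1)^2K^2/4$, while the bottom of the spectrum is at most $\bar\lambda$. For large $K$ there is therefore a positive, radial, normalized ground state $g_K$, with $\|\nabla g_K\|^2\le\bar\lambda$.

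For $r\ge R_2$ we have $\Delta r\ge K$. The divergence theorem for $g_K^2\nabla r$ gives
$$\int_{r=R_2}g_K^2+K\int_{r>R_2}g_K^2\le2\int_{r>R_2}|g_Kg_K'|\le\frac K2\int_{r>R_2}g_K^2+\frac{2\bar\lambda}K .$$
The shell $R_1<r<R_2$ has vanishing width, and $\omega\to\omega_1$ on it. Hence both the trace of $g_K$ on $\partial B_1$ and its mass outside $B_1$ tend to zero.

Any weak $H^1(B_1)$ limit thus lies in $H^1_0(B_1)$, has norm one and has energy at most $\bar\lambda$. It must be $\phi_1$. So $\|g_K-\phi_1\|\to0$, and the eigenvalue of $g_K$ tends to $\bar\lambda$.

**Closing the manifold.** Closed manifolds of curvature $-K^2$ with arbitrarily large injectivity radius exist in every dimension, because cocompact hyperbolic lattices exist and are residually finite. In such a manifold, replace a ball by the core $\{r\le R_2\}$ of $X_K$, and call its center $x$. Up to a radius as large as we like, every ball in the new manifold is isometric to a ball in $X_K$ or in hyperbolic space. The required curvature and injectivity bounds follow.

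Cutting off $g_K$ far from $x$ gives closed manifolds and functions $g$ on them with
$$\|g-\phi_1\|\to0,\qquad\|(H-\bar\lambda)g\|\to0.$$
Therefore $\sum_{\lambda_\ell\in I}\langle\phi_1,u_\ell\rangle^2\to1$ for every open interval $I\ni\bar\lambda$.

Let $e_s$ be the radial solution of $-\Delta e_s=se_s$ on $B_1$ with $e_s(0)=1$. Averaging over spheres gives
$$\langle\phi_1,u_\ell\rangle=u_\ell(x)\langle\phi_1,e_{\lambda_\ell}\rangle.$$
The function $s\mapsto\langle\phi_1,e_s\rangle$ is continuous, does not depend on $K$, and equals $1/\phi_1(0)$ at $\bar\lambda$. Shrinking $I$ gives $\liminf N_x(\lambda)\ge\phi_1(0)^2$. Now let $R_1\downarrow R_\kappa(\lambda)$. ∎

## C Proof of the dimension-free Weyl law (Theorem 3)

All constants in this appendix are absolute, and $\delta$ is sufficiently small. Rescale so that $\lambda=1$, and put
$$\beta=m\kappa+\iota^{-2}=\delta^2/m^2,\qquad L=\beta^{-1/2}\le\iota.$$
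We use the *Euclidean* model ball, so $R=j\le Cm$ and $\phi(0)^2=\gamma_mc_m$. The subscript $0$ on operators, norms and measures refers to $\mathbf R^m$.

For $r<L$, Hessian and Laplacian comparison give
$$\Delta r=\frac{m-1}r+b,\qquad|b|\le\beta r,\qquad\nabla^2r\ge\frac1{2r}\ \text{ on }(\nabla r)^\perp.\tag{7}$$
Write $d\mathrm{vol}=\Theta\,r^{m-1}dr\,d\theta$. Then $\Theta'=b\Theta$, so $|\Theta-1|\le\beta r^2$.

We will express $N_x(1)$ through the spectral measure of $\phi$, and then compare that measure with its Euclidean counterpart.

### C.1 The Euclidean random time

The function $W=w\phi$ vanishes to third order at $R$. It satisfies $W'\le0$ and
$$\dot W=\Delta_0W+W-\dot a\phi.\tag{8}$$
Let $e_s$ be the radial solution of $-\Delta_0e_s=se_s$ with $e_s(0)=1$. Put $\hat\phi(s)=\langle\phi,e_s\rangle_0$ and $A(s)=\mathbf Ee^{(s-1)T}$. Testing (8) against $e^{t(s-1)}e_s$ and integrating in time gives
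$$A(s)\hat\phi(s)=1/\phi(0)\qquad(s\le1).\tag{9}$$
By Green's formula, $(1-s)\hat\phi(s)$ is a constant multiple of
$$F(s):=e_s(R)=\prod_{i\ge1}(1-s/s_i),\qquad s_i=j_{\nu,i}^2/j^2.$$
Since $s_1=1$ and $A(1)=1$,
$$A(s)=\prod_{i\ge2}\big(1-(s-1)\tau_i\big)^{-1},\qquad\tau_i=\frac1{s_i-1}.$$
Thus $T$ is a sum of independent exponential variables with means $\tau_i$. Bessel's equation $4sF_{ss}+2mF_s+R^2F=0$ gives
$$\mathbf ET=\sum_{i\ge2}\tau_i=-\frac{F_{ss}(1)}{2F_s(1)}=\frac m4.$$

By (3), $\tau_3\le\tau_2=O(m^{2/3})$, so $\sum_{i\ge4}\tau_i\ge cm$ for all $m$. The third elementary symmetric function of the $\tau_i$ is therefore at least $(cm)^3/6$. It follows that
$$\mathbf Ee^{2T/m}\le2,\qquad\mathbf Ee^{-uT}\le C(1+mu)^{-3}\ \ (u\ge0),\qquad\mathbf ET^{-2}\le Cm^{-2}.\tag{10}$$
Also $s_2-1\ge4/m$, so $e^{t/m}w\to0$ uniformly as $t\to\infty$.

Let $\mu_0$ be the spectral measure of $\phi$ for $H_0=-\Delta_0$. It is a probability measure with mean $1$. Plancherel's theorem and (9) give
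$$d\mu_0=\hat\phi(s)^2\,d(c_ms^{m/2})=\frac{J_\nu(j\sqrt s)^2}{(1-s)^2}\,ds,\qquad\int_0^1A^2\,d\mu_0=\frac1{\gamma_m}.\tag{11}$$

We claim that
$$d\mu_0/ds\le Cm^{2/3}.\tag{12}$$
It suffices to show $|J_\nu(y)|\le Cm^{-2/3}|y-j|$. For $|y-j|\ge m^{1/3}$ this follows from (3). For $|y-j|\le m^{1/3}$, Bessel's equation and (3) give $|(yJ_\nu')'|\le C$. Hence $|yJ_\nu'|\le Cm^{1/3}$ on this interval, which proves the claim.

### C.2 A nonconcentration estimate

The next lemma supplies the factor that cancels $\gamma_m$ in the error terms.

**Lemma 3.** *For smooth real $g$ on $M$,*
$$\|g\|_B^2\le Cm^{-1/3}\big(\|g\|+m\|(H-1)g\|\big)^2.$$

*Proof.* We may assume that $m$ is large, so that $R\le m$, and that the expression in parentheses equals $1$. Then $\|\nabla g\|\le C$. Multiply $g$ by a radial cutoff equal to $1$ for $r\le m$. We may then assume that $g$ is supported in $r<2m$ and that $\|g\|+\|\nabla g\|+m\|(H-1)g\|\le C$. On this support, $|b|\le1/(4m)$.

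Put $v=r^{(m-1)/2}g$, and use the measure $\Theta\,dr\,d\theta$ for the rest of the proof. Let $\nabla_S$ and $\Delta_S$ act along geodesic spheres. Then
$$-v''-\Delta_Sv+Uv=Z,\qquad U=\frac{r_0^2}{r^2}-1,\qquad r_0^2=\frac{(m-1)(m-3)}4,$$
where $Z=r^{(m-1)/2}\big((H-1)g+bg'\big)$ has norm at most $C/m$.

*The multiplier.* Fix a smooth positive nonincreasing $q$ with $q(y)=1$ for $y\le1$ and $q(y)=y^{-2}$ for $y\ge2$. Let $Q(y)=\int_0^1q(yu^2)\,du$. Then $Q$ is nonincreasing, $Q=1$ for $y\le1$, and $Q+2yQ'=q$. For $y\ge2$ we have $Q=c_1y^{-1/2}-y^{-2}/3$ with $c_1>0$. In particular, $|Q'''|\le Cq$. Set
$$h(r)=m^{1/3}Q(y),\qquad y=\frac{r-r_0}{Km^{1/3}}.$$

For $r\le2m$ we have $-U'\ge c/m$ and $|h'''|\le CK^{-3}m^{-2/3}q(y)$. Fix an absolute $K$ so large that $|h'''|\le-U'm^{1/3}q(y)$ and, using (3), $y\le1$ on $B$. For $r\le2m$ we then have
$$c\le h\le m^{1/3},\qquad h'\le0,\qquad|h'|+|h''|\le C,\qquad h^2\max(-U,0)\le C.$$

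Next,
$$-2h'U-hU'=-U'm^{1/3}q(y)-2h'\big(U-(r-r_0)U'\big).$$
The last term vanishes for $r\le r_0$. For $r>r_0$ it is $O(1/m)$, because $|h'|\le C\sqrt m\,(r-r_0)^{-3/2}$ and $|U-(r-r_0)U'|\le C(r-r_0)^2/m^2$. Therefore
$$\tfrac12h'''-2h'U-hU'\ge cm^{-2/3}\mathbf 1_B-C/m.\tag{13}$$

*The integral identities.* No boundary terms arise at $r=0$, since $v=O(r^{(m-1)/2})$. Testing the equation against $h^2v$ gives
$$\|hv'\|^2+\int h^2|U|v^2\le C+C\|hv'\|,$$
so the left side is bounded. Testing against $2hv'-h'v$ gives
$$\begin{aligned}&\int\big(\tfrac12h'''-2h'U-hU'\big)v^2+\int\Big[2h\,\nabla^2r(\nabla_Sv,\nabla_Sv)-(2h'+bh)|\nabla_Sv|^2\Big]\\&\qquad=\int Z(2hv'-h'v)-\int b\big(hv'^2-hUv^2+\tfrac12h''v^2-h'vv'\big).\end{aligned}$$
The square bracket is nonnegative by (7). The right side is at most $C/m$, by the preceding bound and $h\le Ch^2$. Now (13) gives $m^{-2/3}\|g\|_B^2\le C/m$. ∎

### C.3 Reduction to the spectral measure of the ground state

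Let $\mu$ be the measure with mass $\langle\phi,u_\ell\rangle^2$ at each $\lambda_\ell$, where $\phi$ is transplanted to $B$.

**Lemma 4.**
$$\bigg|\frac{\sqrt{N_x(1)}}{\phi(0)}-\Big(\int_{[0,1]}A^2\,d\mu\Big)^{1/2}\bigg|\le C\delta^2m^{-1/6}.$$

*Proof.* Take a real bandlimited $f$ with $\|f\|=1$, and let $G,\mathcal E,\mathcal D$ be as in Appendix A. Since $\|(H-1)G_t\|\le1/t$, Lemma 3 gives
$$\|G_t\|_B^2\le Cm^{-1/3}(1+m^2/t^2).$$
Integration by parts gives
$$\int r\zeta G^2=\int w\big[(1+r\Delta r)G^2+2rG(G'-\xi G)\big]\le Cm(\mathcal E+\mathcal D).$$
So (6) and (7) imply $\dot{\mathcal E}+\mathcal E/m\ge\mathcal D-\dot a\|G\|_B^2$. Multiply by $e^{t/m}$, integrate to infinity, and use (10):
$$\sup_t\mathcal E+\int_0^\infty\mathcal D\,dt\le Cm^{-1/3}\,\mathbf E\big[e^{T/m}(1+m^2/T^2)\big]\le Cm^{-1/3}.\tag{14}$$

By (8), $\frac d{dt}\int WG=-\dot a\langle\phi,G\rangle-\int bW'G$. Integrating in time gives
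$$\frac{f(x)}{\phi(0)}=\langle\phi,A(H)f\rangle+\int_0^\infty\!\!\int bW'G\;dt .\tag{15}$$
Since $W'\le0$ and $\xi\le0$,
$$\begin{aligned}\Big|\int bW'G\Big|&\le-\beta\int rW'|G|=\beta\int W\big[(1+r\Delta r)|G|+r\,\partial_r|G|\big]\\&\le C\beta m\int w\phi\,\big(|G|+|G'-\xi G|\big)\le C\beta m\sqrt{1-a}\,\big(\sqrt{\mathcal E}+\sqrt{\mathcal D}\big).\end{aligned}$$
The last step uses Cauchy–Schwarz and $\int w\phi^2\le2(1-a)$.

By (10), $1-a(t)\le2e^{-2t/m}$. With (14), this bounds the last term of (15) by $C\beta m^2m^{-1/6}=C\delta^2m^{-1/6}$. Taking the supremum over $f$ finishes the proof. ∎

### C.4 Comparison of the spectral measures

**Lemma 5.** $\ \big|\int_{[0,1]}A^2\,d(\mu-\mu_0)\big|\le C\delta m^{-1/3}$.

*Proof.* *Resolvents.* Put $u_0=\sqrt\beta\le1/m$. Let $z$ satisfy $\eta=\operatorname{Im}z\ge u_0/2$ and $|z-1|\le4\eta$. The function $\psi=(H_0-z)^{-1}\phi$ is radial and decays exponentially. Since $\mu_0$ has mean $1$, Jensen's inequality gives $\|\psi\|_0\ge(1+|z|)^{-1}$. Hence
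$$\|\psi'\|_0^2\le|z|\|\psi\|_0^2+\|\psi\|_0\le C(1+\eta)\|\psi\|_0^2 .$$
Let $\rho=(r-R)_+$, and test the equation for $\psi$ against $\rho^2\bar\psi$. The imaginary and real parts give
$$\|\rho\psi\|_0\le2\eta^{-1}\|\psi'\|_0,\qquad\|\rho\psi'\|_0\le|z|^{1/2}\|\rho\psi\|_0+2\|\psi\|_0.$$
Therefore
$$\|r\psi\|_0\le C(m+\eta^{-1})\|\psi\|_0,\qquad\|r\psi'\|_0\le C\big(m\sqrt{1+\eta}+\eta^{-1}\big)\|\psi\|_0.$$

Take a radial cutoff $\chi$ equal to $1$ for $r\le L/4$ and to $0$ for $r\ge L/2$. On $M$, (7) gives
$$|(H-z)(\chi\psi)-\phi|\le C\beta\big(r|\psi'|+m|\psi|\big),\qquad|\chi^2\Theta-1|\le C\beta r^2 .$$
We have $\|(H-z)^{-1}\|\le1/\eta$ and $\beta(m+\eta^{-1})^2\le C$. It follows that
$$\Big|\|(H-z)^{-1}\phi\|^2-\|\psi\|_0^2\Big|\le C\beta(m+\eta^{-1})^2\|\psi\|_0^2 .$$
Put $Y(z)=\int(s-z)^{-1}d(\mu-\mu_0)(s)$. By (12), $\eta\|\psi\|_0^2\le Cm^{2/3}$. Thus
$$|\operatorname{Im}Y(z)|\le Cm^{2/3}\beta(m+\eta^{-1})^2.\tag{16}$$

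Consider the ray $z_u=1+(i-1)u$. For $u\ge u_0$, the gradient estimate for the harmonic function $\operatorname{Im}Y$ on the disc $|z-z_u|\le u/2$ gives
$$|Y'(z_u)|\le Cm^{2/3}\beta(m+u^{-1})^2/u.\tag{17}$$

*The contour integral.* Let $\Xi(z)=\int_1^zA^2$ for $\operatorname{Re}z\le1$. Since $|A(z)|\le A(\operatorname{Re}z)$, (10) shows that $\Xi_\infty=\Xi(-\infty)$ is real and finite, and that
$$|\Xi(z_u)|\le\sqrt2\,u,\qquad|\Xi_\infty|\le C/m,\qquad|\Xi(z_u)-\Xi_\infty|\le C/(m^2u).$$
For real $s$ define
$$\Psi(s)=\frac1\pi\operatorname{Im}\int_{u\ge u_0}\frac{\Xi(z_u)}{(s-z_u)^2}\,dz_u .$$
If the integral started at $u=0$, Cauchy's formula on the ray and its conjugate would give $A(s)^2$ for $s<1$ and $0$ for $s>1$.

We have $|s-z_u|\ge c(u+|s-1|)$. So the omitted piece is $O(u_0^2/(s-1)^2)$, and $|\Psi'|\le C/u_0$. Together these give
$$\big|\Psi(s)-A(s)^2\mathbf 1_{s\le1}\big|\le\frac{Cu_0^2}{u_0^2+(s-1)^2}.$$
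By (12), and by (16) at $z=1+iu_0$, the right side has integral at most $Cm^{2/3}u_0$ against $\mu+\mu_0$.

It remains to bound
$$\int\Psi\,d(\mu-\mu_0)=\frac1\pi\operatorname{Im}\int_{u\ge u_0}\Xi(z_u)Y'(z_u)\,dz_u.$$
By (17), the range $u_0\le u\le1/m$ contributes at most $Cm^{2/3}\beta/u_0$. For $u\ge1/m$, write $\Xi=\Xi_\infty+(\Xi-\Xi_\infty)$. The real constant contributes at most $|\Xi_\infty\operatorname{Im}Y(z_{1/m})|\le Cm^{2/3}\beta m$. By (17), the remainder obeys the same bound.

The total error is at most $Cm^{2/3}\sqrt\beta=C\delta m^{-1/3}$. ∎

*Proof of Theorem 3.* Since $\gamma_m\le Cm^{1/3}$, Lemma 5 and (11) give $\gamma_m\int_{[0,1]}A^2d\mu=1+O(\delta)$. Multiplying Lemma 4 by $\sqrt{\gamma_m}$ then gives $\sqrt{N_x(1)/c_m}=1+O(\delta)$. ∎

## D Proof of the explicit bound and the regression result (Corollaries 1 and 2)

*Proof of Corollary 1.* Since $R_\kappa(\lambda)\le j/\sqrt\lambda$, Theorem 1 applies, and it suffices to bound $\Phi_\kappa(\lambda)$. The function $(\operatorname{sn}_\kappa(r)/r)^{(m-1)/2}\phi$ has unit norm on the Euclidean ball of radius $R_\kappa(\lambda)$ and equals $\phi(0)$ at the center. It is a Dirichlet eigenfunction, with eigenvalue $\lambda$, of $-\Delta_0+V_\kappa$, where
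$$V_\kappa=-\frac{(m-1)^2}4\kappa+\frac{(m-1)(m-3)}4\Big(\frac1{\operatorname{sn}_\kappa(r)^2}-\frac1{r^2}\Big).$$

The last parenthesis is at least $\kappa/3$. For $m\ge3$ this gives $V_\kappa\ge-m(m-1)\kappa/6$. For $m=2$ and $\lambda\ge2\kappa$, the model ball lies in a hemisphere. There the parenthesis is at most $\kappa$, so $V_\kappa\ge-\kappa/2$. Add the corresponding constant to make the potential nonnegative, and apply Theorem 1 in $\mathbf R^m$.

For $m\ge3$ and $\lambda$ in the range of (1), the shift costs a factor of at most
$$\big(1+\epsilon/(m-1)\big)^{m/2}\le e^{3\epsilon/4}\le1+\epsilon.\qquad∎$$

*Proof of Corollary 2.* Let $v(x)=\sqrt{\operatorname{vol}(M)}\,(u_\ell(x))_{\lambda_\ell\le\Omega^2}$, and let $\hat\Sigma=\frac1n\sum_iv(X_i)v(X_i)^{\mathsf T}$, where the $X_i$ are the sample points. Then $\mathbf E\hat\Sigma=I$. Theorem 1 gives
$$|v(x)|^2=\operatorname{vol}(M)N_x(\Omega^2)\le p,$$
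and averaging over $x$ shows that $v$ has at most $p$ coordinates.

By the matrix Chernoff inequality [16, Theorem 5.1.1], $\hat\Sigma\succeq I/2$ except with probability at most $p(2/e)^{n/(2p)}\le\alpha$. When $\hat\Sigma$ is invertible, $\hat f(x)$ is unbiased with variance
$$\frac{\sigma^2}n\,v(x)^{\mathsf T}\hat\Sigma^{-1}v(x).$$
This gives the bound. The limit follows because $\hat\Sigma\to I$ almost surely. ∎
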